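\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\dl}{\dot\ell}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Optimal robust inference in copula models]{Optimal robust estimates and tests in semiparametric copula models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\it We determine the optimal compromise between efficiency and robustness in copula models with unknown continuous margins, when a fraction $r/\sqrt n$ of the data is arbitrary, $r>0$. The model is assumed differentiable in its parameter in total variation, with an integrable score. The copula may be singular, the Fisher information infinite, and the parameter a boundary value. We obtain the exact asymptotic maximin power for compact convex local hypotheses. For a linear function of the parameter, with linearly independent scores, we obtain the least variance under a bound on the gross-error sensitivity, and the shortest equal-tailed confidence limits. The bounds hold for all procedures and are attained by rank statistics. The optimal divergence is Huber's, minimized over infinitesimal changes of the margins, which must be allowed to be singular measures.}
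\end{abstract}

\section{Introduction and motivations}

\noindent In a semiparametric copula model, the observations have distribution function $C_\theta(F_1,\dots,F_d)$, where $\theta\in\Theta\subset\R^p$ and the continuous margins $F_j$ are unknown. Ranks remove the margins, but they do not remove the effect of outliers. A few observations in a corner of the unit cube can dominate the pseudo-likelihood of Genest, Ghoudi and Rivest (1995). Each outlier also shifts the ranks of the other observations.

Bouzebda and Keziou (2010) embedded the pseudo-likelihood in a class of procedures based on $\phi$-divergences and duality, with particular attention to independence as a boundary value of $\theta$. Their simulations favoured the $\chi^2$-divergence. They left open a mathematical theory of robustness for these models, and asked which divergence gives an optimal estimate or test when both efficiency and robustness count. This paper answers that question for contamination of order $n^{-1/2}$, the scale at which bias and standard error compete.

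Efficiency without contamination has been studied by Klaassen and Wellner (1997), Chen, Fan and Tsyrennikov (2006), and Segers, van den Akker and Werker (2014), among others. Robust estimates were proposed by Mendes, de Melo and Nelsen (2007), Denecke and M\"uller (2011), Alquier et al.\ (2023), and Eguchi and Kato (2025); see also Okhrin and Zografos (2026). Croux and Dehon (2010) compared the influence functions of the usual rank correlations. These works analyse particular procedures. We know of none that identifies the best achievable compromise.

For parametric models this compromise is classical; see Huber (1965, 1968), Hampel et al.\ (1986), and Rieder (1978, 1980, 1994). The closest semiparametric results are those of Shen (1995), on optimal bounded influence functions orthogonal to a given space of nuisance scores, and of Rieder (2000), on projections onto convex sets of tangents. Rieder explicitly leaves aside the construction of optimally robust estimates when the nuisance parameter is unknown. Two further obstacles arise for copulas. The hypotheses are not convex once the margins are free, so the theorem of Huber and Strassen (1973) does not apply. Moreover, for a nonsmooth copula, nuisance scores do not describe all the changes of margins that outliers can conceal.

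We assume that $\theta\mapsto C_\theta$ is differentiable in total variation at $\theta_0$, with an integrable score. Nothing is assumed about the smoothness of $C_\theta(u)$ in $u$. Our results are as follows.
\begin{enumerate}
\item For compact convex local hypotheses, the asymptotic maximin power among all tests is given by an explicit convex program. Linear rank statistics attain it (Theorem \ref{thm:test}).
\item If the scores are linearly independent, we find the exact frontier between variance and gross-error sensitivity for a linear function of $\theta$, and the shortest equal-tailed confidence limits (Theorem \ref{thm:bound}). In a compact identifiable model with a continuous derivative, one rank estimate attains the chosen bound simultaneously in $\theta_0$ (Theorem \ref{thm:attain}).
\item The optimal influence function of the test is a clipped residual score. The residual is formed by fitting the margins in Huber's divergence (Theorem \ref{thm:dual}).
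\item At bivariate independence, for every continuous supermodular score, the least possible sensitivity is that of Blomqvist's coefficient. In the Clayton and Gumbel models it is strictly larger than with known margins (Theorem \ref{thm:indep}).
\end{enumerate}

The use of clipping, convex duality and least favourable pairs follows Huber and Rieder; see also Donoho (1994). The main new ingredient is Theorem \ref{thm:flow}. It shows that every signed measure which rank statistics fail to see at first order is produced by a monotone transformation of the coordinates, up to an error no larger than its singular part. This holds for every copula, and it is the reason why the lower and upper bounds agree. Section \ref{sec:ill} shows that the singular measures cannot be omitted. The proofs of the theorems are collected in the Appendix.

\section{A robust inference procedure}

\noindent Let $I=[0,1]^d$. We identify a copula with its probability measure on $I$. For a finite signed measure $\mu$ we write $\mu f=\int f\,d\mu$ and $\|\mu\|=|\mu|(I)$. The measure with density $g$ relative to $\mu$ is written $gC$ when $\mu=C$, and similarly for other probabilities; $\xi_\#\mu$ is the image of $\mu$ under $\xi$. Throughout, $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

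The set $\Theta$ is convex with nonempty interior. Fix $\theta_0\in\Theta$, possibly on the boundary, and put $C=C_{\theta_0}$. The norm of $L^2(C)$ is $\|\cdot\|_2$. Maxima, minima and $\|\cdot\|_\infty$ are taken over the whole of $I$, and $\osc\psi=\max\psi-\min\psi$. Our basic condition is the following.
\begin{enumerate}
\item[(C.1)] There is $\dl\in L^1(C)^p$ such that, as $\theta\to\theta_0$ in $\Theta$,
\[
\big\|C_\theta-C-\{(\theta-\theta_0)^\top\dl\,\}\,C\big\|=o(|\theta-\theta_0|).
\]
\end{enumerate}
The measures $\dl\,C$ then have zero margins. For $r>0$ and $n>r^2$, let $\mathscr P_n(\theta,r)$ be the set of all laws
\begin{equation}\label{nbhd}
\Big(1-\frac r{\sqrt n}\Big)\,C_\theta(F_1,\dots,F_d)+\frac r{\sqrt n}\,Q,
\end{equation}
where the $F_j$ are arbitrary continuous distribution functions and $Q$ is an arbitrary probability on $\R^d$. We observe an i.i.d.\ sample $(X_{1k},\dots,X_{dk})$, $k=1,\dots,n$, from such a law. Let $C_n$ be the empirical measure of the vectors $(R_{1k}/n,\dots,R_{dk}/n)$, where $R_{jk}=\#\{l:X_{jl}\le X_{jk}\}$.

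For a polynomial $J$, the influence function of the rank statistic $C_nJ$ is
\begin{equation}\label{psi}
\psi_J(v)=J(v)-CJ+\sum_{j=1}^d\int_I\partial_jJ(u)\,\big(\mathbf 1\{v_j\le u_j\}-u_j\big)\,dC(u).
\end{equation}
It is continuous on $I$, and it satisfies $C\psi_J=0$ and $C(\psi_J\dl)=C(J\dl)$. Let $\V$ be the linear space of all the $\psi_J$.

\begin{definition}
A finite signed measure $\tau$ on $I$ is a \emph{marginal tangent} if there are bounded measurable functions $a_1,\dots,a_d$ on $[0,1]$ such that
\begin{equation}\label{tangent}
\tau J=\sum_{j=1}^d\int_I a_j(u_j)\,\partial_jJ(u)\,dC(u)\quad\text{for all polynomials }J.
\end{equation}
The linear space of marginal tangents is denoted by $\T$. We write $\tau=wC+\tau^\perp$ for the Lebesgue decomposition of $\tau$ relative to $C$.
\end{definition}

Formally, $\tau$ is the derivative of $C$ when its $j$th coordinate moves with velocity $a_j$. The next theorem gives this a precise meaning.

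\begin{theorem}\label{thm:flow}
Let $C$ be any copula and let $\tau=wC+\tau^\perp\in\T$. There are maps $\xi_t(u)=(\xi_{1,t}(u_1),\dots,\xi_{d,t}(u_d))$ of $I$ into itself, with nondecreasing coordinates, such that, as $t\downarrow0$,
\begin{equation}\label{flow}
\|\xi_{t\#}C-C-t\,wC\|\le t\,\|\tau^\perp\|+o(t),
\end{equation}
and $\|\xi_{t\#}(gC)-gC\|\to0$ for every $g\in L^1(C)$.
\end{theorem}

We now introduce the convex program on which the procedure rests. Let $K\subset\R^p$ be nonempty, compact and convex, and let $r_0,r_1>0$. Define $\Delta$ as the infimum of $\|f\|_2$ over all $f\in L^2(C)$ with $Cf=0$, all $h\in K$ and all $\tau\in\T$ such that
\begin{equation}\label{primal}
\big\|(h^\top\dl-f+r_0-r_1)\,C-\tau\big\|\le r_0+r_1.
\end{equation}
Thus $\Delta^2$ is the local $\chi^2$-distance left between two hypotheses after the margins and the outliers have been chosen so as to bring them together. The dual criterion is
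\[
G(\psi)=\min_{h\in K}h^\top C(\psi\dl)-r_0\max\psi+r_1\min\psi,\qquad\psi\in\V.
\]
For $b>0$, let $\rho_b(x)=x^2/2$ if $|x|\le b$, and $\rho_b(x)=b|x|-b^2/2$ otherwise. \emph{Huber's divergence} of a signed measure $\mu=gC+\mu^\perp$ is
\[
D_b(\mu)=\int_I\rho_b(g)\,dC+b\,\|\mu^\perp\|.
\]

\begin{theorem}\label{thm:dual}
Assume that (C.1) holds.
\begin{enumerate}
\item $\Delta$ is finite, the infimum is attained, the minimizing $f$ is unique, and
\[
\Delta=\sup\{G(\psi):\psi\in\V,\ \|\psi\|_2\le1\}.
\]
\item Suppose that $\Delta>0$, and let $(f,h,\tau)$ be a minimizer. There are $\psi_k\in\V$ with $\|\psi_k\|_2=1$ and $G(\psi_k)\to\Delta$. Every such sequence is uniformly bounded and converges to $f/\Delta$ in $L^2(C)$. Moreover, for some $b>0$ and $m,c\in\R$, the tangent $\tau$ minimizes $D_b\big((h^\top\dl-m)C-\tau'\big)$ over $\tau'\in\T$, and
\begin{equation}\label{clip}
f=c+\max\big\{-b,\ \min\{b,\ h^\top\dl-m-w\}\big\}.
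\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Examples}\label{sec:ex}
Differentiability in quadratic mean implies (C.1). The condition also holds for singular models such as $C_\theta(u)=(1-\theta)u_1u_2+\theta\min(u_1,u_2)$ at any $\theta_0\in(0,1)$.

Consider next bivariate densities $c_t$, $t\ge0$, with $c_0=1$, and put $x=-\log u_1$, $y=-\log u_2$. By Scheff\'e's lemma, (C.1) holds at $t=0$ if $(c_t-1)/t$ converges pointwise to an integrable $\dl$ with zero integral and has uniformly integrable negative parts.
\begin{itemize}
\item For the Clayton copula with parameter $t$, we have $\log c_t\ge-t(x+y)$. Hence (C.1) holds, with $\dl=(x-1)(y-1)$.
\item Write an extreme value copula as $u_1u_2e^{\Lambda(x,y)}$. When $\Lambda$ is smooth, its density satisfies
\[
c=e^\Lambda\{(1-\Lambda_x)(1-\Lambda_y)+\Lambda_{xy}\}\ge1-\Lambda_x-\Lambda_y.
\]
In the Gumbel model with $t=\theta-1$, the ratio $\Lambda/t$ converges, with its derivatives, to
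\[
\Lambda^*=(x+y)\log(x+y)-x\log x-y\log y.
\]
In the Galambos and H\"usler--Reiss models, parametrized by the tail dependence coefficient $t=\Lambda(1,1)$, the same holds with $\Lambda^*=\sqrt{xy}$. Now $\Lambda_x$, $\Lambda_y$ and $\Lambda$ are nonnegative with equal integrals over $I$, and $\Lambda\le\Lambda(1,1)\max(x,y)$. So $\Lambda_x/t$ and $\Lambda_y/t$ converge in $L^1$, and (C.1) holds with
\[
\dl=\Lambda^*-\Lambda^*_x-\Lambda^*_y+\Lambda^*_{xy}.
\]
\end{itemize}
In the last three models $\dl$ is not square integrable; for the Gumbel model this goes back to Tawn (1988).

\section{The asymptotic behavior of robust estimates}

\noindent We estimate $e^\top\theta$ for a fixed $e\in\R^p\setminus\{0\}$, under the following additional condition.
\begin{enumerate}
\item[(C.2)] The components of $\dl$ are linearly independent in $L^1(C)$.
\end{enumerate}
Since polynomials are dense in the continuous functions on $I$, the map $\psi\mapsto C(\psi\dl)$ then sends $\V$ onto $\R^p$. Put
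\begin{gather*}
\Psi=\{\psi\in\V:C(\psi\dl)=e\},\qquad\gamma_*=\inf_{\psi\in\Psi}\|\psi\|_\infty,\\
\sigma(\gamma)=\inf\{\|\psi\|_2:\psi\in\Psi,\ \|\psi\|_\infty\le\gamma\}\quad(\gamma>\gamma_*),\\
\lambda(\alpha,r)=\inf_{\psi\in\Psi}\Big\{z_\alpha\|\psi\|_2+\frac r2\osc\psi\Big\}\quad(0<\alpha<1/2,\ r>0).
\end{gather*}
Let $H=\bigcup_{c>0}c(\Theta-\theta_0)$ be the cone of local parameters, and write $\theta_{n,h}=\theta_0+h/\sqrt n$. For any sequence $T_n$ of functions of the observations, the worst probabilities of overshooting and undershooting are
\[
\pi^\pm(r,x)=\sup_{h\in H}\ \limsup_{n\to\infty}\ \sup_{P\in\mathscr P_n(\theta_{n,h},r)}P^n\big\{\pm\sqrt n\,(T_n-e^\top\theta_{n,h})>x\big\}.
\]

\begin{definition}
Let $\sigma,\gamma>0$. The estimate $T_n$ is of \emph{type} $(\sigma,\gamma)$ at $\theta_0$ if $\pi^\pm(r,r\gamma+\sigma z)\le1-\Phi(z)$ for all $r>0$ and $z>0$.
\end{definition}

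An estimate that is asymptotically linear, uniformly over the neighborhoods, with variance $\sigma^2$ and gross-error sensitivity $\gamma$, is of this type. The definition itself requires neither linearity nor the use of ranks.

\begin{theorem}\label{thm:bound}
Assume that (C.1) and (C.2) hold.
\begin{enumerate}
\item If an estimate is of type $(\sigma,\gamma)$ at $\theta_0$, then $\gamma\ge\gamma_*$. If in addition $\gamma>\gamma_*$, then $\sigma\ge\sigma(\gamma)$.
\item Let $r>0$ and $0<\alpha<1/2$. If an estimate satisfies $\pi^\pm(r,x)\le\alpha$, then $x\ge\lambda(\alpha,r)$.
\item The bounds $\sigma(\gamma)$ and $\lambda(\alpha,r)$ are attained by linear rank statistics, whose scores depend on $\theta_0$.
\end{enumerate}
\end{theorem}

To remove the dependence on $\theta_0$, we use a global condition. A subscript $\theta$ indicates that $C$ is replaced by $C_\theta$.
\begin{enumerate}
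\item[(C.3)] The set $\Theta$ is compact and $\theta\mapsto C_\theta$ is injective. Conditions (C.1) and (C.2) hold at every point, and $\theta\mapsto C_\theta(J\dl_\theta)$ is continuous for every polynomial $J$.
\end{enumerate}
Choose one of the criteria
\begin{equation}\label{crit}
N_k(\psi)=\|\psi\|_{2,\theta}+k\,(\|\psi\|_\infty-\gamma)_+,\qquad N_k(\psi)=z_\alpha\|\psi\|_{2,\theta}+\frac r2\osc\psi.
\end{equation}
Let $J_{k,\theta}$ minimize $N_k(\psi_{J,\theta})+k^{-1}\int_IJ^2\,du$ among the polynomials of degree at most $k$ that satisfy $C_\theta(J\dl_\theta)=e$. This is a finite-dimensional convex program. Let $\psi_{k,\theta}$ be the corresponding function \eqref{psi}. With a preliminary moment estimate $\tilde\theta$, specified in the proof, set
\begin{equation}\label{onestep}
T_{n,k}=e^\top\tilde\theta+(C_n-C_{\tilde\theta})\,J_{k,\tilde\theta}.
\end{equation}
For the second criterion, subtract $r(\max\psi_{k,\tilde\theta}+\min\psi_{k,\tilde\theta})/(2\sqrt n)$ from \eqref{onestep}.

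\begin{theorem}\label{thm:attain}
Assume that (C.3) holds. For either criterion there is a sequence $k_n\to\infty$ such that the rank estimate $T_{n,k_n}$ has the corresponding property below.
\begin{enumerate}
\item It is of type $(\sigma_{\theta_0}(\gamma),\gamma)$ at every $\theta_0\in\Theta$ for which $\gamma>\gamma_{*,\theta_0}$.
\item It satisfies $\pi^\pm(r,\lambda_{\theta_0}(\alpha,r))\le\alpha$ at every $\theta_0\in\Theta$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Lemma \ref{lem:ann} below, the measures that annihilate $\V$ are those of the form $mC+\tau$ with $m\in\R$ and $\tau\in\T$. For $p=e=1$, the Hahn--Banach theorem therefore gives
\begin{equation}\label{gstar}
1/\gamma_*=\min_{m\in\R,\ \tau\in\T}\|(\dl-m)\,C-\tau\|.
\end{equation}
With known margins, the corresponding formula has $\tau=0$.
\end{remark}

\section{Optimal tests, and tests of independence}

\noindent Let $K_0,K_1$ be nonempty compact convex subsets of $c(\Theta-\theta_0)$ for some $c>0$, and let $r_0,r_1>0$. We test $\mathscr H_0$ against $\mathscr H_1$, where
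\[
\mathscr H_i=\bigcup_{h\in K_i}\mathscr P_n(\theta_{n,h},r_i).
\]
A sequence of tests has \emph{asymptotic level} $\alpha$ if the upper limit of its largest rejection probability over $\mathscr H_0$ is at most $\alpha$. Let $\Delta$ and $G$ be defined as in Section 2, with $K=K_1-K_0$. Write $\|J\|_*$ for the largest supremum norm of the first and second partial derivatives of $J$.

\begin{theorem}\label{thm:test}
Assume that (C.1) holds, and let $0<\alpha<1$.
\begin{enumerate}
\item Every sequence of tests $\varphi_n$ of asymptotic level $\alpha$ satisfies
\[
\limsup_{n\to\infty}\ \inf_{P\in\mathscr H_1}P^n\varphi_n\le\Phi(\Delta-z_\alpha).
\]
\item If $\Delta>0$, choose polynomials $J_n$ such that $\psi_n=\psi_{J_n}$ satisfies $\|\psi_n\|_2=1$ and $G(\psi_n)\to\Delta$, with $\|J_n\|_*=o(\sqrt n)$. The rank test with critical region
\begin{equation}\label{CR}
\sqrt n\,(C_n-C)J_n>z_\alpha+\max_{h\in K_0}h^\top C(J_n\dl)+r_0\max\psi_n
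\end{equation}
has asymptotic level $\alpha$, and its least power over $\mathscr H_1$ tends to $\Phi(\Delta-z_\alpha)$.
\end{enumerate}
\end{theorem}

Such polynomials always exist: repeat the terms of a maximizing sequence sufficiently often. If $\Delta=0$, the constant test $\alpha$ is optimal.

\begin{remark}
For a test of independence, take $C$ to be the product copula $\Pi$ and $K_0=\{0\}$. If $\Theta$ coincides near $\theta_0$ with $\theta_0+[0,\infty)^p$, the alternative $K_1=\{h\ge0:\delta\le h_1+\dots+h_p\le\delta'\}$ is convex and contains every admissible direction. No enlargement of $\Theta$ is needed.
\end{remark}

\begin{theorem}\label{thm:indep}
Assume that (C.1) holds with $C=\Pi$.
\begin{enumerate}
\item If $\Delta>0$, the function $w$ in \eqref{clip} has the form $w_1(u_1)+\dots+w_d(u_d)$, and $f$ has zero conditional mean given each coordinate.
\item Let $d=2$ and $p=e=1$. Suppose that $\dl$ is nonzero, continuous and supermodular on $(0,1)^2$. Put
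\[
q(u)=\operatorname{sgn}\{(u_1-\tfrac12)(u_2-\tfrac12)\},\qquad\kappa=\Pi(q\dl)=4\int_{[0,1/2]^2}\dl\,du.
\]
Then $\gamma_*=1/\kappa$, and this value is approached by functions of $\Psi$ converging in $L^2$ to $q/\kappa$. Furthermore $\kappa\le\min_m\Pi|\dl-m|$, with equality if and only if $\dl$ is constant on the union of the lines $u_1=\frac12$ and $u_2=\frac12$.
\end{enumerate}
\end{theorem}

\begin{remark}
The function $q$ is the influence function at independence of Blomqvist's quadrant coefficient. Its minimax bias property at the bivariate normal law is due to Huber (1981, Chapter 8). Checkerboard optimizers also occur in the capacity-constrained transport problem of Korman and McCann (2015).
\end{remark}

\begin{remark}
At independence, the estimating function of Bouzebda and Keziou (2010) reduces to $\phi''(1)\dl$. The choice of a smooth $\phi$ thus has no first-order effect there, and the estimating function is unbounded in all the boundary models of Section \ref{sec:ex}. Theorems \ref{thm:dual} and \ref{thm:test} show what must change. The divergence must pass from $\chi^2$ to total variation at relative deviations of order $n^{-1/2}$, and the margins must be fitted in that same divergence.
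\end{remark}

\section{Illustrations}\label{sec:ill}

\noindent(i) \emph{The cost of unknown margins at independence.} The scores of Section \ref{sec:ex} are continuous and supermodular. For the Gumbel score, with $s=x+y$, the mixed derivative in $(x,y)$ is $s^{-1}+2s^{-2}+2s^{-3}>0$. The other scores are products of monotone functions. Theorem \ref{thm:indep} gives the values in Table \ref{tab}. Unknown margins cost no efficiency at independence in regular models (Genest, Ghoudi and Rivest, 1995). The Clayton model shows that they can nevertheless cost robustness.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Model & $\gamma_*$ & Larger than with known margins\\
\hline
Farlie--Gumbel--Morgenstern & $4$ & no\\
Clayton & $1/\log^22$ & yes\\
Gumbel & $1/(2\log^22)$ & yes\\
Galambos, H\"usler--Reiss & $1/\log2$ & yes\\
\hline
\end{tabular}
\caption{Least gross-error sensitivity at independence, in the parametrizations of Section \ref{sec:ex}. In the first row, $\dl=(1-2u_1)(1-2u_2)$.}\label{tab}
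\end{table}

\noindent(ii) \emph{Singular tangents are needed.} Let $k=3$ on $[0,\frac14)$ and $k=-1$ on $[\frac14,1]$. Consider the copula densities $1+\theta k(u_1)k(u_2)$ at a small $\theta_0>0$. The mass of a tangent $\tau$ on the line $u_1=\frac14$ has density
\[
a_1(\tfrac14-)\{1+3\theta_0k(u_2)\}-a_1(\tfrac14+)\{1-\theta_0k(u_2)\}.
\]
If $\tau$ is absolutely continuous, both one-sided limits of $a_1$ must therefore vanish. The same holds for $a_2$, and the $a_j$ also tend to zero at $0$ and $1$. Such a $\tau$ gives zero mass to each of the four rectangles on which the density is constant. Restricted to these tangents, the minimum in \eqref{gstar} would be at least
\[
\min_m\Pi\,|k(u_1)k(u_2)-m|-O(\theta_0)=2-O(\theta_0).
\]
On the other hand, $a_j(x)=\int_0^xk$ gives $\tau=-\{k(u_1)+k(u_2)\}\Pi+O(\theta_0)$ in total variation. Taking $m=-1$ yields
\[
1/\gamma_*\le\Pi\big[\{k(u_1)+1\}\{k(u_2)+1\}\big]+O(\theta_0)=1+O(\theta_0).
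\]
A calculation with nuisance scores alone would thus understate the least sensitivity by a factor of at least $2-O(\theta_0)$.

\section{Concluding remarks}

\noindent Under (C.1), the optimal robust tests in a semiparametric copula model are described by one convex program and realized by ranks. With (C.2), the same is true of the optimal estimates. The results are asymptotic, with $d$ and $p$ fixed and contamination of exact order $n^{-1/2}$. They do not give the minimax mean squared error or the maximin power against nonconvex alternatives. They also exclude models whose derivative is singular with respect to $C$. We have not obtained a rate for $k_n$ in Theorem \ref{thm:attain}, and the finite-sample choice of the degree remains to be studied.

\section{Appendix}

\noindent We begin with two lemmas.

\begin{lemma}\label{lem:ann}
A finite signed measure $\tau$ belongs to $\T$ if and only if $\tau(I)=0$ and $\tau\psi=0$ for all $\psi\in\V$. In that case one may take
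\begin{equation}\label{field}
a_j(x)=-\tau\{v:v_j\le x\},
\end{equation}
and \eqref{tangent} extends to finite sums of products $J_1(u_1)\cdots J_d(u_d)$ of absolutely continuous functions.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:ann}.} If $\tau(I)=0$ and $a_j$ is given by \eqref{field}, Fubini's theorem gives
\[
\tau\psi_J=\tau J-\sum_j\int a_j(u_j)\,\partial_jJ\,dC.
\]
This proves sufficiency. Conversely, suppose that \eqref{tangent} holds. The choice $J=1$ gives $\tau(I)=0$. Polynomials in $u_j$ alone then show that \eqref{field} holds almost everywhere, and the display gives $\tau\psi_J=0$. For the extension, approximate each $J_j'$ in $L^1[0,1]$ by polynomials. The primitives converge uniformly, the $a_j$ are bounded, and $C$ has uniform margins. \hfill$\blacksquare$

\medskip
For a sample from \eqref{nbhd}, let $P_n$ be the empirical measure of the unobserved vectors $U_k=(F_1(X_{1k}),\dots,F_d(X_{dk}))$. Their law is
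\[
\bar P=(1-r/\sqrt n)\,C_\theta+(r/\sqrt n)\,\bar Q
\]
for some probability $\bar Q$ on $I$. The next lemma is a contaminated version of the classical linearization of rank statistics (Ruymgaart, Shorack and van Zwet, 1972).

\begin{lemma}\label{lem:lin}
If $r\le M$ and $\|C_\theta-C\|\le M/\sqrt n$, then for every polynomial $J$,
\[
E\,|(C_n-C)J-P_n\psi_J|\le A\,\|J\|_*/n,
\]
where $A$ depends only on $d$ and $M$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:lin}.} We have $\|\bar P-C\|\le3M/\sqrt n$. Let $G_{nj}$ be the marginal distribution functions of $P_n$, and let $N$ be the number of outliers, so that $EN^2=O(n)$. Almost surely, ties among the $U_{jk}$ occur only between outliers. Hence $R_{jk}/n=G_{nj}(U_{jk})$ for the other observations, while for an outlier the difference is at most $N/n$. Replacing $R_{jk}/n$ by $G_{nj}(U_{jk})$ therefore changes $C_nJ$ by at most $d\|J\|_*N^2/n^2$.

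By the Dvoretzky--Kiefer--Wolfowitz inequality, $E\sup_x|G_{nj}(x)-x|^2=O(1/n)$. A Taylor expansion now gives, up to an error $O(\|J\|_*/n)$ in $L^1$,
\[
C_nJ=P_nJ+P_n^{\otimes2}L,\qquad L(u,v)=\sum_j\partial_jJ(u)\big(\mathbf 1\{v_j\le u_j\}-u_j\big).
\]
Since $\int L(u,v)\,dC(v)=0$ for every $u$, it follows that
\[
P_nJ+P_n^{\otimes2}L=CJ+P_n\psi_J+(P_n-C)^{\otimes2}L.
\]
Write $P_n-C=(P_n-\bar P)+(\bar P-C)$. The last term splits into a degenerate $V$-statistic, two centred averages of functions bounded by $\|L\|_\infty\|\bar P-C\|$, and a constant bounded by $\|L\|_\infty\|\bar P-C\|^2$. Each is $O(\|J\|_*/n)$ in $L^1$. \hfill$\blacksquare$

\medskip
Suppose that the $\psi_n=\psi_{J_n}$ are uniformly bounded and that $\|J_n\|_*=o(\sqrt n)$. By Lemma \ref{lem:lin} and (C.1), uniformly over bounded $h$ and over $\mathscr P_n(\theta_{n,h},r)$,
\begin{equation}\label{expansion}
\sqrt n\,(C_n-C)J_n=h^\top C(\psi_n\dl)+r\,\bar Q\psi_n+Z_n+o_P(1).
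\end{equation}
Here $Z_n=\sqrt n\,(P_n-\bar P)\psi_n$ has variance $\|\psi_n\|_2^2+o(1)$. By Lindeberg's theorem, it is asymptotically normal along every sequence of such laws for which the variance converges.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:flow}.} The argument is in the spirit of the theory of transport equations with rough coefficients (DiPerna and Lions, 1989; Ambrosio, 2004), but does not use its results.

\emph{Step 1: the flow.} Fix $j$ and omit it from the notation. The function $a$ in \eqref{field} is right continuous, has bounded variation, and vanishes outside $[0,1)$. The set $O=\{x:a(x-)a(x)>0\}$ is an open subset of $(0,1)$, and $a=0$ off $O$ except at countably many points. On each component of $O$, the function $a$ has constant sign and is locally bounded away from zero.

Let $(l,m)$ be a component on which $a>0$, and let $\Gamma$ be a primitive of $1/a$ on it. Define
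\[
\xi_s(x)=\Gamma^{-1}(\Gamma(x)+s),\qquad s\ge0,
\]
where $\Gamma^{-1}$ is given the value $m$ to the right of its domain. We call $l$ the \emph{source} of the component. It is \emph{active} if $a(l+)\ne0$. Components on which $a<0$ are treated symmetrically: points move to the left, and the source $m$ is active if $a(m-)\ne0$. Off $O$, put $\xi_s(x)=x$.

Each component is mapped into its closure, so $\xi_s$ is nondecreasing. Also $|\xi_s(x)-x|\le s\|a\|_\infty$. An active source $z$ does not belong to $O$, and therefore
\begin{equation}\label{source}
a(z-)\le0\le a(z+).
\end{equation}

\emph{Step 2: regularization.} Enumerate the components, and fix $k\ge1$ and $\delta>0$. On each of the first $k$ components, with source $z$, put $\tilde a(x)=a(x)\min(1,|x-z|/\delta)$. Put $\tilde a=0$ elsewhere. Let $\tilde\xi_s$ be constructed from $\tilde a$ as in Step 1.

On such a component, $|\tilde\xi_s(x)-z|\le|x-z|\exp(s\|a\|_\infty/\delta)$, so $\tilde\xi_s$ is continuous at the source. It is continuous at the other endpoint because points move towards that endpoint without passing it. Thus $\tilde\xi_s$ is continuous, monotone, and locally Lipschitz off a finite set. Hence it is absolutely continuous. The defining formula gives
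\begin{equation}\label{transport}
\partial_s\tilde\xi_s(x)=\tilde a(x)\,\partial_x\tilde\xi_s(x)\quad\text{for almost every }(s,x).
\end{equation}
For every $(s,x)$, we have $\tilde\xi_s(x)\to\xi_s(x)$ as $\delta\to0$ and then $k\to\infty$.

Now restore the index $j$. Let $S_j$ be the finite set of active sources of the first $k$ components, and put
\[
\chi_j(x)=\min\{1,(\operatorname{dist}(x,S_j)/\delta-1)_+\},\qquad\chi(u)=\prod_j\chi_j(u_j),
\]
with $\chi_j=1$ if $S_j$ is empty.

\emph{Step 3: a uniform estimate.} Write $\mathcal A=\sum_ja_j(u_j)\partial_j$, and let $J$ be a polynomial with $|J|\le1$ on $I$. By Lemma \ref{lem:ann},
\[
\tau\big(\chi\cdot J\circ\tilde\xi_s\big)=C\big(\chi\,\mathcal A(J\circ\tilde\xi_s)\big)+C\big(J\circ\tilde\xi_s\cdot\mathcal A\chi\big).
\]
The margins of $C$ are uniform, so \eqref{transport} holds in all coordinates $ds\otimes dC$-almost everywhere. Integrating over $s\in[0,t]$ gives
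\begin{multline}\label{key0}
\Big|C\big(\chi\,(J\circ\tilde\xi_t-J)\big)-\int_0^tC\big(w\chi\,J\circ\tilde\xi_s\big)\,ds\Big|\\
\le t\,\big(|\tau^\perp|\chi+C|\mathcal A\chi|\big)+\|J\|_*\sum_j\int_0^t\!\!\int_0^1\chi_j\,|a_j-\tilde a_j|\,\partial_x\tilde\xi_{j,s}\,dx\,ds.
\end{multline}

Consider the last inner integral. On the first $k$ components, $a_j-\tilde a_j$ vanishes except within distance $\delta$ of the source. If that source is active, $\chi_j=0$ there. If it is not, $|a_j|$ is uniformly small there as $\delta\to0$, while $\int\partial_x\tilde\xi_{j,s}\,dx\le1$. On the remaining components $\partial_x\tilde\xi_{j,s}=1$, and their total length tends to zero as $k\to\infty$. The last term of \eqref{key0} therefore vanishes in the iterated limit.

For the other terms, let $S=\bigcup_j\{u:u_j\in S_j\}$. Then $C(S)=0$, and $\chi\to\mathbf 1_{I\setminus S}$ as $\delta\to0$. By \eqref{source},
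\[
C(\mathcal A\chi)_-\le\sum_j\int_0^1(a_j\chi_j')_-\,dx\longrightarrow0.
\]
By Lemma \ref{lem:ann},
\[
C(\mathcal A\chi)=\tau\chi\longrightarrow\tau(I\setminus S)=-\tau^\perp(S).
\]
Hence $\limsup_{\delta\to0}C|\mathcal A\chi|\le|\tau^\perp|(S)$, whereas $|\tau^\perp|\chi\to|\tau^\perp|(I\setminus S)$. These two contributions add up to at most $\|\tau^\perp\|$. By dominated convergence, \eqref{key0} becomes
\begin{equation}\label{key}
\Big|C(J\circ\xi_t-J)-\int_0^tC(w\,J\circ\xi_s)\,ds\Big|\le t\,\|\tau^\perp\|.
\end{equation}

\emph{Step 4: conclusion.} Taking the supremum over $J$ in \eqref{key} gives $\|\xi_{t\#}C-C\|\le t\|\tau\|$. For continuous $g$ it follows that
\[
\|\xi_{t\#}(gC)-gC\|\le\|g-g\circ\xi_t\|_\infty+t\,\|g\|_\infty\|\tau\|\longrightarrow0.
\]
Taking images does not increase the norm, so this convergence extends to all $g\in L^1(C)$. Applying it to $g=w$ in \eqref{key} proves \eqref{flow}. \hfill$\blacksquare$

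\medskip
\noindent\textbf{Proof of Theorem \ref{thm:dual}.} We use the following elementary fact. A signed measure of total mass $r_0-r_1$ has norm at most $r_0+r_1$ if and only if it equals $r_0Q_0-r_1Q_1$ for some probabilities $Q_0,Q_1$.

(1) Take $\tau=0$, and a bounded centred $f$ close to $h^\top\dl$ in $L^1(C)$. Since $|r_0-r_1|<r_0+r_1$, condition \eqref{primal} then holds \emph{strictly}. In particular $\Delta<\infty$.

For any feasible $(f,h,\tau)$, write the measure in \eqref{primal} as $r_0Q_0-r_1Q_1$. By Lemma \ref{lem:ann}, every $\psi\in\V$ satisfies
\begin{equation}\label{weak}
G(\psi)\le C(f\psi)-r_0Q_0(\max\psi-\psi)-r_1Q_1(\psi-\min\psi).
\end{equation}
So the supremum $s$ in the statement is at most $\Delta$.

The function $h^\top C(\psi\dl)-r_0\max\psi+r_1\min\psi$ is continuous and affine in $h$ on the compact convex set $K$, and concave in $\psi$. The minimax theorem of Fan (1953) thus allows us to exchange $\sup_\psi$ and $\min_h$. By homogeneity, there is $h\in K$ such that
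\[
h^\top C(\psi\dl)\le s\|\psi\|_2+r_0\max\psi+r_1\max(-\psi)\quad\text{for all }\psi\in\V.
\]
Embed $\V$ diagonally in $L^2(C)\times\mathcal C(I)\times\mathcal C(I)$. Apply the Hahn--Banach theorem, with the three terms on the right as the sublinear functionals of the three factors. By the Riesz theorems there are $f$ with $\|f\|_2\le s$, and probabilities $Q_0,Q_1$, such that
\[
h^\top C(\psi\dl)=C(f\psi)+r_0Q_0\psi-r_1Q_1\psi\quad\text{on }\V.
\]
We may replace $f$ by $f-Cf$. The measure
\[
\tau=(h^\top\dl-f+r_0-r_1)\,C-r_0Q_0+r_1Q_1
\]
has mass zero and annihilates $\V$, so it lies in $\T$. Hence $(f,h,\tau)$ is feasible, $\Delta=s$, and the infimum is attained. Uniqueness of $f$ follows from the strict convexity of $\|\cdot\|_2^2$.

(2) If $G(\psi)>0$, then $\|\psi\|_2>0$, so a maximizing sequence can be normalized. For $\psi\in\V$ we have $\min\psi\le0\le\max\psi$. If $\|\psi\|_2=1$ and $G(\psi)\ge0$, then for every $M$,
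\[
\min(r_0,r_1)\,\|\psi\|_\infty\le h^\top C(\psi\dl)\le M+\|\psi\|_\infty\,C\big(|h^\top\dl|\,\mathbf 1\{|h^\top\dl|>M\}\big).
\]
A large $M$ gives the uniform bound. By \eqref{weak}, $\Delta\psi_k\to f$ in $L^2(C)$, and the last two terms of \eqref{weak} tend to zero.

Along a subsequence, $\Delta\max\psi_k\to c+b$ and $\Delta\min\psi_k\to c-b$, with $b>0$. Put
\[
y_k=\Delta\psi_k-c,\qquad m=c-r_0+r_1,\qquad g=h^\top\dl-m-w.
\]
The measure in \eqref{primal} is $\mu=\{g-(f-c)\}C-\tau^\perp$. Since $\mu^+\le r_0Q_0$ and $\mu^-\le r_1Q_1$, we have $y_k\to b$ in $L^1(\mu^+)$ and $y_k\to-b$ in $L^1(\mu^-)$. Consequently $|f-c|\le b$, with $f-c=b$ on $\{g>f-c\}$ and $f-c=-b$ on $\{g<f-c\}$. This is \eqref{clip}.

Finally, put $\nu=(h^\top\dl-m)C$. The same limits show that
\[
(\nu-\tau)y_k-\tfrac12Cy_k^2\longrightarrow D_b(\nu-\tau).
\]
By Lemma \ref{lem:ann}, the left side is unchanged if $\tau$ is replaced by any $\tau'\in\T$. Since $\rho_b(x)=\max_{|y|\le b}(xy-y^2/2)$ and $\|y_k\|_\infty\le b+o(1)$, its limit is at most $D_b(\nu-\tau')$. \hfill$\blacksquare$

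\medskip
We prove Theorem \ref{thm:test} next, because the bounds for estimates rely on it.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:test}.} (1) Fix $\eta>0$. Mix a minimizer with the strictly feasible point found above, and then truncate and recentre $f$. This gives $(f,h,\tau)$ such that $f$ is bounded, $\|f\|_2\le\Delta+\eta$, and \eqref{primal} is strict. Write $h=h_1-h_0$ with $h_i\in K_i$. Put $t=n^{-1/2}$ and $\epsilon_i=tr_i$. With $\xi_t$ from Theorem \ref{thm:flow}, set
\[
A=\xi_{t\#}C_{\theta_0+th_0},\qquad B=C_{\theta_0+th_1},\qquad f_t=f-Bf,
\]
and consider
\[
\mu=(1-\epsilon_1)(1-tf_t)\,B-(1-\epsilon_0)\,A.
\]
By (C.1) and the last assertion of Theorem \ref{thm:flow}, in total variation,
\[
\mu=t\,(h^\top\dl-f+r_0-r_1-w)\,C-(\xi_{t\#}C-C-t\,wC)+o(t).
\]
The norm in \eqref{primal} is the sum of the norms of its absolutely continuous and singular parts. So \eqref{flow} and strict feasibility give $\|\mu\|\le\epsilon_0+\epsilon_1$ for large $n$.

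The margins of $A$ may have atoms, which we now remove. Let $\xi_j^-(v)$ be the length of $\{x\in[0,1]:\xi_{j,t}(x)<v\}$. The functions
\[
\iota_{0j}(x)=x+\xi_{j,t}(x),\qquad\iota_{1j}(v)=\xi_j^-(v)+v
\]
are strictly increasing. Let $\iota_0,\iota_1$ be the corresponding coordinatewise maps. The laws
\[
A'=\iota_{0\#}C_{\theta_0+th_0},\qquad B'=\iota_{1\#}B
\]
have continuous margins, and their copulas are $C_{\theta_0+th_0}$ and $C_{\theta_0+th_1}$.

Let $N$ be the set of $v\in I$ such that, for some $j$, the set $\xi_{j,t}^{-1}\{v_j\}$ has positive length. It is a countable union of slices $\{v_j=\text{constant}\}$, so $B(N)=0$. If $\xi_t(u)\notin N$, then $\iota_0(u)=\iota_1(\xi_t(u))$. Hence $A'$ is the sum of $\iota_{1\#}(A|_{I\setminus N})$ and a positive measure of mass $A(N)$. Choose a bounded $f'$ with $f'\circ\iota_1=f_t$. Then
\[
\mu'=(1-\epsilon_1)(1-tf')\,B'-(1-\epsilon_0)\,A'
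\]
satisfies
\[
\|\mu'\|\le|\mu|(I\setminus N)+(1-\epsilon_0)A(N)=\|\mu\|\le\epsilon_0+\epsilon_1.
\]
Its total mass is $\epsilon_0-\epsilon_1$. Therefore $\mu'=\epsilon_0Q_0-\epsilon_1Q_1$ for some probabilities $Q_0,Q_1$ on $\R^d$.

The laws
\[
P_0=(1-\epsilon_0)A'+\epsilon_0Q_0,\qquad P_1=(1-\epsilon_1)B'+\epsilon_1Q_1
\]
belong to $\mathscr H_0$ and $\mathscr H_1$, and $P_1-P_0=t(1-\epsilon_1)f'B'$. Thus $dP_0/dP_1=1-tf'\varrho$, where $\varrho=(1-\epsilon_1)\,dB'/dP_1$ takes values in $[0,1]$ and $P_1(1-\varrho)=\epsilon_1$. The function $f'\varrho$ is bounded uniformly in $n$, is centred under $P_1$, and has variance tending to $\|f\|_2^2$. So $\log(dP_0^n/dP_1^n)$ converges in law under $P_1^n$ to $\mathcal N(-\|f\|_2^2/2,\|f\|_2^2)$. By the Neyman--Pearson lemma,
\[
\limsup_nP_1^n\varphi_n\le\Phi(\|f\|_2-z_\alpha).
\]
Now let $\eta\to0$.

(2) The $\psi_n$ are uniformly bounded by Theorem \ref{thm:dual}, so \eqref{expansion} applies, with $Z_n$ asymptotically standard normal. Under $\mathscr H_0$, the deterministic part of \eqref{expansion} is at most $\max_{K_0}h^\top C(\psi_n\dl)+r_0\max\psi_n$. Under $\mathscr H_1$, it exceeds this quantity by at least $G(\psi_n)$. This proves the level and the lower bound on the power. Part (1) gives the upper bound. \hfill$\blacksquare$

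\medskip
\noindent\textbf{Proof of Theorem \ref{thm:bound}.} For $z,r_0,r_1>0$, put
\[
L(z,y)=\inf\{2z\|\psi\|_2+r_0\max\psi-r_1\min\psi:\psi\in\V,\ C(\psi\dl)=y\}.
\]
We claim that
\begin{equation}\label{claim}
\max\{\pi^+(r_0,x_0),\,\pi^-(r_1,x_1)\}\le1-\Phi(z)\quad\Longrightarrow\quad x_0+x_1\ge L(z,e).
\end{equation}
Suppose that the hypothesis holds and the conclusion fails. The function $L(\cdot,e)$ is finite and concave, hence continuous. So $x_0+x_1<L(z',e)$ for some $z'\in(0,z)$. The function $L(z',\cdot)$ is finite and sublinear on $\R^p$. A subgradient $h$ at $e$ satisfies $e^\top h=L(z',e)$, and $h^\top y\le L(z',y)$ for all $y$. By Theorem \ref{thm:dual}, the set $K=\{h\}$ then has $\Delta\le2z'$.

Since $H$ is a convex cone with nonempty interior, $h=h_1-h_0$ with $h_0,h_1\in H$. Test $K_0=\{h_0\}$ against $K_1=\{h_1\}$ by rejecting when
\[
\sqrt n\,(T_n-e^\top\theta_0)>e^\top h_0+x_0.
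\]
This test has asymptotic level $1-\Phi(z)$. Since $x_0-e^\top h<-x_1$, its least power is asymptotically at least $\Phi(z)$. But $\Phi(z)>\Phi(2z'-z)$, which contradicts Theorem \ref{thm:test}. This proves \eqref{claim}.

Part (2) is the case $r_0=r_1=r$, $x_0=x_1=x$, $z=z_\alpha$.

For part (1), let $\mathscr G\subset[0,\infty)^3$ be the set of vectors that dominate $(\|\psi\|_2,\max\psi,-\min\psi)$ coordinatewise for some $\psi\in\Psi$. This set is convex. If $(\sigma,\gamma,\gamma)$ were outside its closure, some linear form with nonnegative coefficients would be strictly smaller at that point than its infimum over $\mathscr G$. Since $\mathscr G\subset[0,\infty)^3$, the coefficients can be made positive; call them $(2z,r_0,r_1)$. This contradicts \eqref{claim} with $x_i=r_i\gamma+\sigma z$. So for every $\eta>0$, some $\psi\in\Psi$ has $\|\psi\|_2\le\sigma+\eta$ and $\|\psi\|_\infty\le\gamma+\eta$. The function $\sigma(\cdot)$ is convex, hence continuous on $(\gamma_*,\infty)$, and part (1) follows.

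For part (3), take a minimizing sequence $\psi_n=\psi_{J_n}\in\Psi$ for $\sigma(\gamma)$ or for $\lambda(\alpha,r)$, with $\|J_n\|_*=o(\sqrt n)$. It is uniformly bounded. Since $C(\psi_n\dl)=e\ne0$, the norms $\|\psi_n\|_2$ stay away from zero. By \eqref{expansion}, the estimate $T_n=e^\top\theta_0+(C_n-C)J_n$ satisfies
\begin{equation}\label{final}
\sqrt n\,(T_n-e^\top\theta_{n,h})=r\,\bar Q\psi_n+Z_n+o_P(1).
\end{equation}
In the first case $|\bar Q\psi_n|\le\gamma$. In the second, subtracting $r(\max\psi_n+\min\psi_n)/(2\sqrt n)$ from $T_n$ leaves a bias term of absolute value at most $(r/2)\osc\psi_n$. Asymptotic normality of $Z_n$ along subsequences gives both assertions. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:attain}.} Let $\mathbf J_k$ be the vector of monomials of degree at most $k$, and let $M_k(\theta)=C_\theta\mathbf J_k$. By (C.3), $M_k$ is continuously differentiable. There are $k_0$ and $c>0$ such that
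\begin{equation}\label{embed}
|M_{k_0}(\theta)-M_{k_0}(\theta')|\ge c\,|\theta-\theta'|\quad\text{for all }\theta,\theta'\in\Theta.
\end{equation}
Otherwise there would be $\theta_k\ne\theta_k'$ with $|M_k(\theta_k)-M_k(\theta_k')|\le|\theta_k-\theta_k'|/k$. Pass to a subsequence along which both points, and the direction of their difference, converge. Distinct limits would contradict injectivity, and equal limits would contradict (C.2).

Let $\tilde\theta$ minimize $|C_n\mathbf J_{k_0}-M_{k_0}(\theta)|$. Apply Lemma \ref{lem:lin} with $C=C_\theta$. Together with \eqref{embed}, it shows that $\sqrt n(\tilde\theta-\theta)=O_P(1)$, uniformly over $\theta\in\Theta$, bounded $r$ and $\mathscr P_n(\theta,r)$.

Fix $k\ge k_0$. By \eqref{embed}, the linear constraint defining $J_{k,\theta}$ has full rank, and by (C.3) it is continuous in $\theta$. The objective is jointly continuous, strictly convex in $J$, and coercive uniformly in $\theta$. Hence $J_{k,\theta}$ is unique and continuous in $\theta$, and $\psi_{k,\theta}$ is continuous in $\theta$ for the supremum norm. With the same uniformity as before,
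\begin{align*}
(C_n-C_\theta)J_{k,\tilde\theta}&=P_n\psi_{k,\theta}+o_P(n^{-1/2}),\\
(C_{\tilde\theta}-C_\theta)J_{k,\tilde\theta}&=e^\top(\tilde\theta-\theta)+o_P(n^{-1/2}).
\end{align*}
Thus \eqref{onestep} satisfies
\[
\sqrt n\,(T_{n,k}-e^\top\theta)=\sqrt n\,P_n\psi_{k,\theta}+o_P(1).
\]
Also $\|\psi_{k,\tilde\theta}-\psi_{k,\theta}\|_\infty=o_P(1)$, which controls the recentring term.

By a diagonal argument, we may let $k=k_n\to\infty$ so slowly that both statements remain true, uniformly over $\theta\in\Theta$ and over radii at most $k_n$, and that
\[
\sup\big\{\|\psi_{k_n,\theta}-\psi_{k_n,\theta'}\|_\infty:|\theta-\theta'|\le k_n/\sqrt n\big\}\longrightarrow0.
\]
Now fix $\theta_0$, and compare $J_{k,\theta_0}$ with any fixed polynomial admissible for $\sigma_{\theta_0}(\gamma)$ or for $\lambda_{\theta_0}(\alpha,r)$. For the first criterion, when $\gamma>\gamma_{*,\theta_0}$, this gives
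\[
\limsup_k\|\psi_{k,\theta_0}\|_2\le\sigma_{\theta_0}(\gamma),\qquad\limsup_k\|\psi_{k,\theta_0}\|_\infty\le\gamma.
\]
For the second, it gives $N_k(\psi_{k,\theta_0})\to\lambda_{\theta_0}(\alpha,r)$. Since $C_\theta\psi_{k,\theta}=0$, the expansion \eqref{final} holds for \eqref{onestep} with $\psi_n=\psi_{k_n,\theta_{n,h}}$. These functions differ from $\psi_{k_n,\theta_0}$ by $o(1)$ uniformly on $I$. We conclude as in the proof of Theorem \ref{thm:bound}(3). \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:indep}.} (1) For $C=\Pi$, formula \eqref{psi} becomes
\[
\psi_J=J-\sum_j\Pi(J\mid u_j)+(d-1)\,\Pi J.
\]
So $\V$ consists of the polynomials with zero conditional mean given each coordinate. This property passes to the $L^2$ limit $f/\Delta$. By \eqref{tangent} and \eqref{field}, $\tau$ is the sum over $j$ of its $j$th margin multiplied by Lebesgue measure in the other coordinates. Hence $w$ is additive.

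(2) By supermodularity, $\dl(u_1,v)-\dl(\frac12,v)$ is monotone in $v$ for each $u_1$. Choose $v_1<\frac12<v_2$ at which the sections $\dl(\cdot,v_i)$ are integrable. It follows that $\dl(\cdot,\frac12)$ is integrable, and likewise so is $\dl(\frac12,\cdot)$. The function
\[
\ell^\circ(u)=\dl(u_1,u_2)-\dl(u_1,\tfrac12)-\dl(\tfrac12,u_2)+\dl(\tfrac12,\tfrac12)
\]
satisfies $q\ell^\circ\ge0$. So $\Pi|\ell^\circ|=\Pi(q\ell^\circ)=\Pi(q\dl)=\kappa$. The second formula for $\kappa$ holds because $\dl$ has zero margins. For the same reason $\kappa>0$, since an additive function with zero margins vanishes.

For $\psi\in\Psi$ we have $1=\Pi(\psi\ell^\circ)\le\kappa\|\psi\|_\infty$, so $\gamma_*\ge1/\kappa$. Conversely, take polynomials $p_k$ that are antisymmetric about $\frac12$, bounded by one, and converge almost everywhere to $\operatorname{sgn}(x-\frac12)$. Then $p_k(u_1)p_k(u_2)\in\V$, and after normalization these functions give $\gamma_*\le1/\kappa$.

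Finally, $\Pi|\dl-m|\ge\Pi\{q(\dl-m)\}=\kappa$, with equality if and only if $q(\dl-m)\ge0$ almost everywhere. By continuity, this forces $\dl=m$ on the two median lines. Conversely, if $\dl=m$ on these lines, then $\dl-m=\ell^\circ$ and equality holds. \hfill$\blacksquare$

\begin{thebibliography}{99}
\footnotesize

\bibitem{ACDF} Alquier, P., Ch\'erief-Abdellatif, B.-E., Derumigny, A. and Fermanian, J.-D. (2023). Estimation of copulas via maximum mean discrepancy. \emph{J. Amer. Statist. Assoc.} 118, 1997--2012.

\bibitem{Amb} Ambrosio, L. (2004). Transport equation and Cauchy problem for $BV$ vector fields. \emph{Invent. Math.} 158, 227--260.

\bibitem{BK} Bouzebda, S. and Keziou, A. (2010). New estimates and tests of independence in semiparametric copula models. \emph{Kybernetika} 46, 178--201. arXiv:0806.4864.

\bibitem{CFT} Chen, X., Fan, Y. and Tsyrennikov, V. (2006). Efficient estimation of semiparametric multivariate copula models. \emph{J. Amer. Statist. Assoc.} 101, 1228--1240.

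\bibitem{CD} Croux, C. and Dehon, C. (2010). Influence functions of the Spearman and Kendall correlation measures. \emph{Stat. Methods Appl.} 19, 497--515.

\bibitem{DM} Denecke, L. and M\"uller, C. H. (2011). Robust estimators and tests for bivariate copulas based on likelihood depth. \emph{Comput. Statist. Data Anal.} 55, 2724--2738.

\bibitem{DL} DiPerna, R. J. and Lions, P.-L. (1989). Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.} 98, 511--547.

\bibitem{Don} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.

\bibitem{EK} Eguchi, S. and Kato, S. (2025). Minimum copula divergence for robust estimation. arXiv:2502.16831.

\bibitem{Fan} Fan, K. (1953). Minimax theorems. \emph{Proc. Nat. Acad. Sci. U.S.A.} 39, 42--47.

\bibitem{GGR} Genest, C., Ghoudi, K. and Rivest, L.-P. (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. \emph{Biometrika} 82, 543--552.

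\bibitem{HRRS} Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986). \emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley, New York.

\bibitem{H65} Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1753--1758.

\bibitem{H68} Huber, P. J. (1968). Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete} 10, 269--278.

\bibitem{H81} Huber, P. J. (1981). \emph{Robust Statistics}. Wiley, New York.

\bibitem{HS} Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann. Statist.} 1, 251--263.

\bibitem{KW} Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. \emph{Bernoulli} 3, 55--77.

\bibitem{KM} Korman, J. and McCann, R. J. (2015). Optimal transportation with capacity constraints. \emph{Trans. Amer. Math. Soc.} 367, 1501--1521.

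\bibitem{MMN} Mendes, B. V. M., de Melo, E. F. L. and Nelsen, R. B. (2007). Robust fits for copula models. \emph{Comm. Statist. Simulation Comput.} 36, 997--1017.

\bibitem{OZ} Okhrin, O. and Zografos, K. (2026). Minimum cumulative power divergence estimation with applications to copulas. arXiv:2611.12203.

\bibitem{R78} Rieder, H. (1978). A robust asymptotic testing model. \emph{Ann. Statist.} 6, 1080--1094.

\bibitem{R80} Rieder, H. (1980). Estimates derived from robust tests. \emph{Ann. Statist.} 8, 106--115.

\bibitem{R94} Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer, New York.

\bibitem{R00} Rieder, H. (2000). Neighborhoods as nuisance parameters? Robustness vs.\ semiparametrics. arXiv:1412.1711.

\bibitem{RSZ} Ruymgaart, F. H., Shorack, G. R. and van Zwet, W. R. (1972). Asymptotic normality of nonparametric tests for independence. \emph{Ann. Math. Statist.} 43, 1122--1135.

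\bibitem{SAW} Segers, J., van den Akker, R. and Werker, B. J. M. (2014). Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. \emph{Ann. Statist.} 42, 1911--1940.

\bibitem{Shen} Shen, L. Z. (1995). On optimal B-robust influence functions in semiparametric models. \emph{Ann. Statist.} 23, 968--989.

\bibitem{Tawn} Tawn, J. A. (1988). Bivariate extreme value theory: models and estimation. \emph{Biometrika} 75, 397--415.

\end{thebibliography}

\end{document}
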